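# Two-Sided Bounds on All Eigenvalues of the Unreduced Interior-Point Matrix in Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of a primal-dual interior-point method for convex quadratic programming is defined by a 3×3 block system. Existing bounds for its matrix concern the ends of the positive and negative spectrum, and can miss them by an unbounded factor. We estimate every eigenvalue, from above and from below, within a factor that is independent of the iterate and of the regularization. The factor is χ², where χ is a basis condition number of the fixed data, if the estimates come from greedy bases. It is at most 1+3n², for n variables, if they come from bases of locally maximal volume. No rank condition, constraint qualification, strict complementarity or centrality is required. For regularization parameters in [0,1] we also give estimates in closed form, at the price of a factor that measures centrality. For iterates with the usual asymptotic behavior near the central path, these yield the exact order of every eigenvalue and of the condition number, including for degenerate problems.

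**Keywords.** interior-point methods, convex quadratic optimization, eigenvalue bounds, inertia, condition number, degeneracy, regularization, maximum weight basis

## 1. Introduction

Let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite and let $J\in\mathbb R^{m\times n}$ with $m\le n$. We consider the quadratic program

$$\underset{x}{\text{minimize}}\;\; c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\quad x\ge0, \tag{1.1}$$

with multipliers $y$ for the equations and $z\ge0$ for the bounds. Write $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. With regularization parameters $\rho,\delta\ge0$, the symmetrized Newton matrix of a primal-dual interior-point method is

$$\hat K_3=\begin{bmatrix}H+\rho I&J^T&-Z^{1/2}\\ J&-\delta I&0\\ -Z^{1/2}&0&-X\end{bmatrix}. \tag{1.2}$$

Greif, Moulding and Orban (2014) enclose its spectrum in two intervals and argue that it is better conditioned than its reduced forms. The endpoints nearest to zero are the difficult ones. Morini, Simoncini and Tani (2016) improve them, with one set of bounds for the iterations and another for a strictly complementary solution.

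We determine the size of each individual eigenvalue at every iterate. Write the spectrum of $\hat K_3$ as

$$-\theta^-_{n+m}\le\dots\le-\theta^-_1\le0\le\theta_1^+\le\dots\le\theta_n^+ .$$

Our main result, Theorem 3.5, constructs numbers $\tau_k^\pm$ such that

$$\tau_k^\pm/\varphi\;\le\;\theta_k^\pm\;\le\;\varphi\,\tau_k^\pm \tag{1.3}$$

for all $k$, all $(x,z)\ge0$ and all $\rho,\delta\ge0$. One construction uses $H$ and $J$ only through tests of linear independence. It gives $\varphi=\chi^2$, where $\chi$ depends only on $J$ and a fixed factor of $H$, and the exponent 2 cannot be lowered. A second construction also uses the sizes of determinants, and gives $\varphi\le1+3n^2$ for all data.

For $\rho,\delta\le1$ and iterates near the central path, the first construction reduces to a table of formulas. Under the standard asymptotics of Assumption 2.2, the table gives the exact order of the condition number as the duality measure $\mu$ tends to zero. For instance, if $J$ has full row rank and $\rho=\delta=0$, that order is

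- $1$, if the primal-dual solution is unique and strictly complementary;
- $\mu^{-1/2}$, if it is unique but not strictly complementary;
- $\mu^{-1}$, if it is not unique.

The gain over earlier bounds lies in uniformity and in covering the whole spectrum. The constant $\chi$ can be large, and for the two outermost eigenvalues the classical bounds usually have better constants.

Background is collected in §2. We prove (1.3) in §3, and derive the closed form and its consequences in §4. Examples on sharpness are given in §5, scaled and reduced systems are treated in §6, and §7 concludes.

## 2. Background and Preliminaries

### 2.1. The Linear Systems

For $(x,z)>0$, linearizing the regularized optimality conditions gives the matrix

$$K_3=\begin{bmatrix}H+\rho I&J^T&-I\\ J&-\delta I&0\\ -Z&0&-X\end{bmatrix}=D\hat K_3D^{-1},\qquad D=\operatorname{diag}(I,I,Z^{1/2}).$$

Statements on the eigenvalues of $\hat K_3$ therefore apply to $K_3$. One and two steps of block elimination produce

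$$K_2=\begin{bmatrix}H+\rho I+X^{-1}Z&J^T\\ J&-\delta I\end{bmatrix},\qquad K_1=J(H+\rho I+X^{-1}Z)^{-1}J^T+\delta I .$$

Since $K_2$ is a Schur complement in $\hat K_3$, its inverse, when it exists, is the leading block of $\hat K_3^{-1}$.

### 2.2. Related Work

Greif, Moulding and Orban (2014) extend the energy estimates of Rusten and Winther (1992) to (1.2). In the numbering of their 2012 report, the bounds are Theorems 3.8, 3.9, 4.7 and 4.10 and Lemmas 4.8 and 4.9. Without regularization, their upper bound on the negative eigenvalues is zero. With regularization, it needs scaling assumptions and does not cover a "gray zone" of iterates in which some $x_i$ has fallen below $\delta$. Under strict complementarity and those scaling assumptions, they estimate the condition number by $O(1/\min(\rho+\lambda_{\min}(H),\delta))$.

The closest later work is that of Morini, Simoncini and Tani (2016). They give a nonzero upper bound on the negative eigenvalues during the iterations, and inner bounds at a strictly complementary solution where the matrix is nonsingular. Ghannad, Orban and Saunders (2022) bound the eigenvalues of a scaling $K_{2.5}$ of $K_2$. Bradley and Greif (2023, 2026) give enclosing intervals for general double saddle-point matrices. Example 5.1 shows that no bound expressed through the spectrum of $H$, the singular values of $J$ and the iterate can have the uniform accuracy of (1.3).

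Our tools come from weighted least squares and basis preconditioning. The constant $\chi$ is the condition number of Stewart (1989) and Todd (1990), used by Vavasis and Ye (1996). Maximum weight bases are used by Vavasis (1994) for equilibrium systems and by Monteiro, O'Neal and Tsuchiya (2004) for normal equations. Lu, Monteiro and O'Neal (2006) handle quadratic programs by appending a factor of $H$ to the constraints. Schork and Gondzio (2020) use bases of maximal volume. Lemma 3.3 is a form of the estimates behind those methods, and is not claimed as new. The new step is to let the weights depend on a spectral parameter and to count the eigenvalues of an indefinite matrix from the resulting basis.

Combinatorial estimates of eigenvalues also occur in tropical algebra (Akian, Gaubert and Marchesini, 2014). Usevich and Barthelmé (2024) obtain asymptotic eigenvalues of one-parameter symmetric families from successive Schur complements.

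### 2.3. Notation and Further Definitions

Norms are Euclidean, and $\kappa(A)=\|A\|\,\|A^{-1}\|$. We write $A_{\mathcal P}$ for the columns of $A$ indexed by $\mathcal P$, and $[J;H]$ for $J$ stacked on $H$. A *basis* of a matrix $A$ of full row rank is a set $\mathcal P$ for which $A_{\mathcal P}$ is square and nonsingular.

Two nonnegative numbers *agree within a factor* $\varphi$ if each is at most $\varphi$ times the other. If two lists agree entry by entry within a factor $\varphi$, so do their sorted versions.

The first assumption is in force throughout.

**Assumption 2.1 (Convexity).** *$H=F^TF$ for a fixed $F\in\mathbb R^{r\times n}$ with $r\le n$, for example $F=H^{1/2}$.*

The second is used only for asymptotic statements. When (1.1) is solvable, its *optimal partition* consists of three sets: $\mathcal I$ contains the indices with $x_i>0$ at some solution, $\mathcal A$ those with $z_i>0$ at some solution, and $\mathcal W$ the rest. A strictly complementary solution exists exactly when $\mathcal W=\varnothing$.

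**Assumption 2.2 (Asymptotic regime).** *Problem (1.1) is fixed and solvable, and $J\ne0$. The iterates $(x,z)>0$ satisfy $\mu=x^Tz/n\to0$ and*

$$(x_i,z_i)=\begin{cases}(\Theta(1),\Theta(\mu)),&i\in\mathcal I,\\ (\Theta(\sqrt\mu),\Theta(\sqrt\mu)),&i\in\mathcal W,\\ (\Theta(\mu),\Theta(1)),&i\in\mathcal A.\end{cases}$$

*The parameters $\rho,\delta\in[0,1]$ may vary arbitrarily along the sequence.*

This is the familiar behavior of feasible iterates near the central path; see Monteiro and Wright (1994) and Wright (1997). The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem and on the constants in Assumption 2.2, but not on $\mu$, $\rho$ or $\delta$.

## 3. Analysis at an Arbitrary Iterate

It is convenient to treat a larger family of matrices. Let $G\in\mathbb R^{p\times n}$ and

$$K=M^{-1/2}\begin{bmatrix}H+R&G^T\\ G&-\Delta\end{bmatrix}M^{-1/2},\qquad M=\begin{bmatrix}\Lambda&0\\0&\Gamma\end{bmatrix}, \tag{3.1}$$

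where $R,\Delta,\Lambda,\Gamma$ are diagonal, with entries $R_i,\Delta_j\ge0$ and $\Lambda_i,\Gamma_j>0$. By Cauchy interlacing, the $n$ largest eigenvalues of $K$ are nonnegative and the other $p$ are nonpositive. As in §1, we denote them by $\theta_k^+$ and $-\theta_k^-$, with $\theta_k^\pm$ nondecreasing in $k$.

### 3.1. Construction of the Estimates

Define

$$C=\begin{bmatrix}G^T&F^T&I\end{bmatrix},\qquad \chi=\max\{\|C_{\mathcal P}^{-1}C\| : \mathcal P\text{ is a basis of }C\}.$$

Neither depends on the four diagonal matrices. For $t>0$, we assign to each column $\ell$ of $C$ a weight $w_\ell(t)>0$, and two coefficients $s_\ell^\pm(t)$ that are needed only in the proofs.

| column $\ell$ | $w_\ell(t)$ | $s^+_\ell(t)$ | $s^-_\ell(t)$ |
|---|---|---|---|
| column $j$ of $G^T$ | $1/\max(\Delta_j,t\Gamma_j)$ | $1/(\Delta_j+t\Gamma_j)$ | $\Delta_j-t\Gamma_j$ |
| any column of $F^T$ | $1$ | $1$ | $1$ |
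| column $i$ of $I$ | $\max(R_i,t\Lambda_i)$ | $R_i-t\Lambda_i$ | $1/(R_i+t\Lambda_i)$ |

For each $t$ we select a basis $\mathcal P(t)$ of $C$ by one of two rules.

- *Greedy rule.* Scan the columns in order of nonincreasing weight, breaking ties arbitrarily. Accept a column if it is not in the span of those already accepted.
- *Volume rule.* Take a basis for which $\det(C_{\mathcal P})^2\prod_{\ell\in\mathcal P}w_\ell(t)$ cannot be increased by exchanging one column.

**Definition 3.1.** *Let $\nu^+(t)$ be the number of columns $i$ of the block $I$ that belong to $\mathcal P(t)$ and satisfy $t\Lambda_i>R_i$. Let $\nu^-(t)$ be the number of columns $j$ of the block $G^T$ that do not belong to $\mathcal P(t)$ and satisfy $t\Gamma_j>\Delta_j$. The estimates are*

$$\tau_k^\pm=\inf\{t>0:\nu^\pm(t)\ge k\}.$$

### 3.2. Inertia

We first express the exact eigenvalue counts through the diagonal quadratic forms

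$$q_t^\pm(\xi)=\sum_\ell s^\pm_\ell(t)\,\xi_\ell^2,$$

restricted to the fixed subspaces $V^+=\operatorname{Range}(C^T)$ and $V^-=\operatorname{Null}(C)$, respectively.

**Lemma 3.1.** *Let $t>0$. The restriction of $q_t^\pm$ to $V^\pm$ has $\#\{k:\theta_k^\pm<t\}$ negative eigenvalues and $\#\{k:\theta_k^\pm=t\}$ zero eigenvalues.*

*Proof.* We apply Sylvester's law of inertia to each half of the spectrum.

*Positive eigenvalues.* The matrix $K-tI$ is congruent to the direct sum of the negative definite $p\times p$ matrix $-(\Delta+t\Gamma)$ and

$$S^+=H+R-t\Lambda+G^T(\Delta+t\Gamma)^{-1}G .$$

Now $K-tI$ has $p+\#\{k:\theta_k^+<t\}$ negative eigenvalues and nullity $\#\{k:\theta_k^+=t\}$. Hence $S^+$ has the stated counts. Finally, $u^TS^+u=q_t^+(C^Tu)$ and $C^T$ is injective.

*Negative eigenvalues.* Put $E=R+t\Lambda$. The matrix $K+tI$ is congruent to the direct sum of the positive definite $n\times n$ matrix $H+E$ and $-S^-$, where

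$$S^-=\Delta-t\Gamma+G(H+E)^{-1}G^T. \tag{3.2}$$

Now $K+tI$ has $n+\#\{k:\theta_k^-<t\}$ positive eigenvalues and nullity $\#\{k:\theta_k^-=t\}$. Hence $S^-$ has the stated counts.

The elements of $V^-$ are the vectors $\xi=(v,a,-G^Tv-F^Ta)$, and for them

$$q_t^-(\xi)=v^T(\Delta-t\Gamma)v+\|a\|^2+(G^Tv+F^Ta)^TE^{-1}(G^Tv+F^Ta).$$

This form is positive definite in $a$. By the Sherman–Morrison–Woodbury formula, eliminating $a$ leaves $v^TS^-v$. The elimination preserves the numbers of negative and zero eigenvalues. □

Now fix $t$ and a basis $\mathcal P$ with complement $\mathcal Q$. Let $W_{\mathcal P}$ and $W_{\mathcal Q}$ be the diagonal matrices of the corresponding weights, and set

$$T=W_{\mathcal P}^{-1/2}\,C_{\mathcal P}^{-1}C_{\mathcal Q}\,W_{\mathcal Q}^{1/2}.$$

The next lemma is the core of the argument. It shows that the effect of $T$ on the inertia can be absorbed by rescaling $t$.

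**Lemma 3.2.** *Let $\varphi\ge1+\|T\|^2$, and compute $\nu^\pm(t)$ from $\mathcal P$. Then*

$$\theta_k^\pm\le\varphi t\quad\text{for }k\le\nu^\pm(t),\qquad\qquad \theta_k^\pm\ge t/\varphi\quad\text{for }k>\nu^\pm(t).$$

*Proof.* For the sign $+$, put $\omega_\ell=w_\ell(t)$ and $\mathcal C=\mathcal P$. For the sign $-$, put $\omega_\ell=1/w_\ell(t)$ and $\mathcal C=\mathcal Q$. The two subspaces are described by

$$\xi\in V^+\iff W_{\mathcal Q}^{1/2}\xi_{\mathcal Q}=T^TW_{\mathcal P}^{1/2}\xi_{\mathcal P},\qquad\quad \xi\in V^-\iff W_{\mathcal P}^{-1/2}\xi_{\mathcal P}=-TW_{\mathcal Q}^{-1/2}\xi_{\mathcal Q}.$$

We treat both signs together and drop them from the notation. The components $\xi_\ell$, $\ell\in\mathcal C$, are free coordinates on $V$, and

$$\sum_\ell\omega_\ell\xi_\ell^2\le\varphi\sum_{\ell\in\mathcal C}\omega_\ell\xi_\ell^2\qquad(\xi\in V). \tag{3.3}$$

Each coefficient has one of two forms, with $\alpha,\beta\ge0$:

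$$s_\ell(t)=\alpha-t\beta,\quad\omega_\ell=\max(\alpha,t\beta),\qquad\text{or}\qquad s_\ell(t)=\frac1{\alpha+t\beta},\quad\omega_\ell=\frac1{\max(\alpha,t\beta)}.$$

Call $\ell$ *marked* if it has the first form and $t\beta>\alpha$. By Definition 3.1, exactly $\nu(t)$ elements of $\mathcal C$ are marked. We have

$$\begin{aligned}
s_\ell(\varphi t)&\le(1-\varphi)\,\omega_\ell, &\qquad s_\ell(t/\varphi)&\ge-\omega_\ell/\varphi &&\text{if $\ell$ is marked},\\
s_\ell(\varphi t)&\le\omega_\ell, & s_\ell(t/\varphi)&\ge(1-1/\varphi)\,\omega_\ell &&\text{if $\ell$ is unmarked}.
\end{aligned} \tag{3.4}$$

For the first form these inequalities are immediate. For the second, use $\alpha+\varphi t\beta\ge1/\omega_\ell$ and $\alpha+t\beta/\varphi\le(1+1/\varphi)/\omega_\ell$, together with $(1+1/\varphi)^{-1}\ge1-1/\varphi$.

*Upper bound.* The vectors $\xi\in V$ that vanish on the unmarked elements of $\mathcal C$ form a subspace of dimension $\nu(t)$. On it, (3.4) and (3.3) give

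$$q_{\varphi t}(\xi)\le\sum_\ell\omega_\ell\xi_\ell^2-\varphi\sum_{\ell\text{ marked}}\omega_\ell\xi_\ell^2\le\sum_\ell\omega_\ell\xi_\ell^2-\varphi\sum_{\ell\in\mathcal C}\omega_\ell\xi_\ell^2\le0 .$$

By Lemma 3.1, at least $\nu(t)$ of the $\theta_k$ are at most $\varphi t$.

*Lower bound.* The vectors $\xi\in V$ that vanish on the marked elements of $\mathcal C$ form a subspace of codimension $\nu(t)$ in $V$. On it,

$$q_{t/\varphi}(\xi)\ge\sum_{\ell\text{ unmarked}}\omega_\ell\xi_\ell^2-\frac1\varphi\sum_\ell\omega_\ell\xi_\ell^2\ge\sum_{\ell\in\mathcal C}\omega_\ell\xi_\ell^2-\frac1\varphi\sum_\ell\omega_\ell\xi_\ell^2\ge0 .$$

By Lemma 3.1, at most $\nu(t)$ of the $\theta_k$ are smaller than $t/\varphi$. □

### 3.3. Eigenvalue Bounds

It remains to bound $T$ independently of the weights.

**Lemma 3.3.** *Under the greedy rule, $1+\|T\|^2\le\chi^2$. Under the volume rule, $1+\|T\|^2\le1+n(p+r)$.*

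*Proof.* *Greedy rule.* Let $Y=C_{\mathcal P}^{-1}C_{\mathcal Q}$. A rejected column is a combination of columns accepted before it, so $Y_{j\ell}\ne0$ implies $w_\ell\le w_j$. Hence

$$T_{j\ell}=Y_{j\ell}\,\frac{\min(w_j,w_\ell)}{\sqrt{w_jw_\ell}}=Y_{j\ell}\int_0^\infty f_j(\sigma)f_\ell(\sigma)\,d\sigma,$$

where $f_\ell=w_\ell^{-1/2}\mathbf 1_{[0,w_\ell]}$ has unit $L^2$ norm. We now use Schur's classical argument for Hadamard products. Given vectors $u$ and $v$, let $u(\sigma)$ and $v(\sigma)$ have components $u_jf_j(\sigma)$ and $v_\ell f_\ell(\sigma)$. By the Cauchy–Schwarz inequality,

$$u^TTv=\int_0^\infty u(\sigma)^TYv(\sigma)\,d\sigma\le\|Y\|\,\|u\|\,\|v\|.$$

Thus $1+\|T\|^2\le1+\|Y\|^2=\|C_{\mathcal P}^{-1}C\|^2\le\chi^2$.

*Volume rule.* By Cramer's rule, exchanging $j\in\mathcal P$ for $\ell\in\mathcal Q$ multiplies the quantity in the rule by $T_{j\ell}^2$. Therefore all $n(p+r)$ entries of $T$ have modulus at most one. □

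**Theorem 3.4.** *For every matrix of the form (3.1), the bounds (1.3) hold for all $k$, with $\varphi=\chi^2$ under the greedy rule and with $\varphi=1+n(p+r)$ under the volume rule.*

*Proof.* By Lemma 3.3, Lemma 3.2 applies at every $t>0$. If $\nu^\pm(t)\ge k$, then $\theta_k^\pm\le\varphi t$. Taking the infimum gives $\theta_k^\pm\le\varphi\tau_k^\pm$. If $t>\varphi\theta_k^\pm$, the second inequality of Lemma 3.2 forces $\nu^\pm(t)\ge k$. Hence $\tau_k^\pm\le\varphi\theta_k^\pm$. □

When $z>0$, the matrix $\hat K_3$ is the instance

$$G=\begin{bmatrix}J\\-I\end{bmatrix},\quad R=\rho I,\quad\Lambda=I,\quad\Delta=\operatorname{diag}(\delta I,Z^{-1}X),\quad\Gamma=\operatorname{diag}(I,Z^{-1}) \tag{3.5}$$

of (3.1). If $z_i=0$, we delete the row $-e_i^T$ of $G$ and the matching entries of $\Delta$ and $\Gamma$, and insert $x_i$ into the sorted list of the $\tau^-_k$. From now on, $\chi$ denotes the constant of

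$$C=\begin{bmatrix}J^T&-I&F^T&I\end{bmatrix}.$$

**Theorem 3.5.** *Suppose Assumption 2.1 holds, and let $(x,z)\ge0$ and $\rho,\delta\ge0$ be arbitrary. All eigenvalues of $\hat K_3$ satisfy*

$$\tau_k^\pm/\varphi\le\theta_k^\pm\le\varphi\,\tau_k^\pm,$$

*with $\varphi=\chi^2$ under the greedy rule and with $\varphi=1+n(n+m+r)\le1+3n^2$ under the volume rule.*

*Proof.* For $z>0$ this is Theorem 3.4. If $z_i=0$, row and column $n+m+i$ of $\hat K_3$ decouple and contribute the eigenvalue $-x_i$. Theorem 3.4 applies to the remaining matrix, and deleting columns of the block $-I$ from $C$ does not increase $\chi$. □

*Remark 1.* Each weight is a monomial in $t$ on each of at most two intervals. With a fixed rule for ties, the greedy counts for $\hat K_3$ can therefore change only at $O(n^2)$ explicit values of $t$, and all the estimates follow from $O(n^2)$ Gaussian eliminations. The proof also allows $\chi$ to be replaced by the largest value of $\|C_{\mathcal P}^{-1}C\|$ over the bases actually met.

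## 4. Analysis Near the Central Path

### 4.1. Eigenvalue Bounds in Closed Form

Near the central path, one ordering of the variables serves for all $t$. Let $(x,z)>0$, number the variables so that $z_1\le\dots\le z_n$, and set

$$\gamma=\max_{j\le i}\frac{x_i/z_i}{x_j/z_j},\qquad\text{so that}\qquad 1\le\gamma\le\frac{\max_ix_iz_i}{\min_ix_iz_i}.$$

In particular, $\gamma=1$ on the central path. We split the indices into three sets:

- $i\in\mathcal B$ if column $i$ of $J$ is not in the span of the preceding columns of $J$;
- $i\in\mathcal N$ if column $i$ of $[J;H]$ is in the span of the preceding columns of $[J;H]$;
- $i\in\mathcal S$ otherwise.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $(x,z)>0$ and $\rho,\delta\in[0,1]$. Put $\pi_i=\min(z_i/x_i,\sqrt{z_i})$, and read $z_i/0$ as $\infty$. Form two lists from the following table, and append $m-\operatorname{rank}J$ copies of $\delta$ to the second.*

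| index | entry of the list $\tau^+$ | entries of the list $\tau^-$ |
|---|---|---|
| $i\in\mathcal N$ | $\max(\rho,\pi_i)$ | $\max(x_i,\min(z_i/\rho,\sqrt{z_i}))$ |
| $i\in\mathcal S$ | $\max(1,\pi_i)$ | $\max(x_i,\min(z_i,\sqrt{z_i}))$ |
| $i\in\mathcal B$, $z_i\le1$ | $\max(1,\pi_i)$ | $\max(x_i,\delta z_i)$ and $1$ |
| $i\in\mathcal B$, $z_i>1$ | $\max(1,\pi_i)$ | $\max(x_i,\sqrt{z_i})$ and $\max(\delta,\min(1,x_i/z_i))$ |

*With the lists sorted in nondecreasing order, the eigenvalues of $\hat K_3$ satisfy (1.3) with $\varphi=\gamma\chi^2$.*

*Proof.* Suppose first that $\gamma=1$. We show that the lists are the greedy estimates.

*The scan.* Call column $i$ of the block $-I$ *bound $i$*. By (3.5), its weight is

$$b_i(t)=\min(z_i/x_i,\;z_i/t),$$

which is nondecreasing in $i$. The other columns form three groups $J^T$, $F^T$ and $I$, with weights $1/\max(\delta,t)$, $1$ and $\max(\rho,t)$.

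We scan each group without interruption. Since $\rho,\delta\le1$, we may order the groups as $J^T,F^T,I$ when $t<1$ and as $I,F^T,J^T$ when $t\ge1$. We scan the bounds in the order $n,n-1,\dots,1$, and place a bound after any group of equal weight.

Call each group and each bound an *item*. Let $L_i$ be the set of items consisting of bound $i$ and the group $I$, together with the group $J^T$ if $i\in\mathcal B$ and the group $F^T$ if $i\in\mathcal S$. We claim that *the number of columns accepted from an item equals the number of sets $L_i$ in which that item comes first.*

To see this, take an initial sequence of items, and let its bounds be $j+1,\dots,n$. If it contains the group $I$, its rank is $n$. Otherwise it contains no group, or $J^T$ alone, or $J^T$ and $F^T$. Since $[J;F]$ and $[J;H]$ have the same nullspace, its rank is then

$$n-j,\qquad n-j+|\mathcal B\cap\{1,\dots,j\}|,\qquad\text{or}\qquad n-j+|(\mathcal B\cup\mathcal S)\cap\{1,\dots,j\}|,$$

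respectively. In all cases, the rank is the number of sets $L_i$ that the sequence meets. The number of columns accepted from an item is the increase in rank that it causes, and the claim follows.

We now write each of $\nu^\pm(t)$ as a sum of functions that jump from 0 to 1 at a threshold. The greedy estimates are the sorted thresholds.

*Positive eigenvalues.* By the claim, $\nu^+(t)$ counts the indices $i$ such that $t>\rho$ and $I$ comes first in $L_i$. For $t>\rho$, the group $I$ precedes bound $i$ exactly when $t\ge b_i(t)$, that is, when $t\ge\pi_i$. If $i\notin\mathcal N$, we also need $t\ge1$. This gives the list $\tau^+$.

*Negative eigenvalues from the bounds.* Bound $i$ contributes to $\nu^-(t)$ exactly when $t>x_i$ and its weight $z_i/t$ does not exceed the largest weight of a group in $L_i$.

- For $i\in\mathcal N$ that largest weight is $\max(\rho,t)$. The second condition is $t\ge\min(z_i/\rho,\sqrt{z_i})$.
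- For $i\in\mathcal S$ it is $\max(1,t)$. The second condition is $t\ge\min(z_i,\sqrt{z_i})$.
- For $i\in\mathcal B$ it is $1/\max(\delta,t)$ when $t<1$, and $t$ when $t\ge1$. The second condition is $t\ge\delta z_i$ if $z_i\le1$, and $t\ge\sqrt{z_i}$ if $z_i>1$.

This gives the first entry of $\tau^-$ in each row of the table.

*Negative eigenvalues from the equations.* The group $J^T$ contributes only when $t>\delta$. The number of its rejected columns is $m-|\mathcal B|$ plus the number of $i\in\mathcal B$ for which $J^T$ is not first in $L_i$. The first term gives $m-\operatorname{rank}J$ thresholds equal to $\delta$. For $t>\delta$, the group $J^T$ is not first in $L_i$ exactly when $t\ge1$ or $b_i(t)>1/t$. The last inequality means that $z_i>1$ and $t>x_i/z_i$. This gives the remaining entries, and Theorem 3.5 completes the case $\gamma=1$.

*General $\gamma$.* Put $x_i'=z_i\min_{j\le i}x_j/z_j$, so that $x'\le x\le\gamma x'$. The case already proved applies at $(x',z)$ and at $(\gamma x',z)$, with the same sets $\mathcal B,\mathcal S,\mathcal N$. By Weyl's monotonicity theorem, each $\theta_k^\pm$ at $x$ lies between its values at $x'$ and at $\gamma x'$. Each entry of the table at either of these points agrees within a factor $\gamma$ with its value at $x$. □

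The theorem applies throughout the gray zone. Under its hypotheses, inspection of the table gives

$$\theta_1^-\ge\frac1{\gamma\chi^2}\min\Big\{\delta,\ \min_i\max(x_i,\delta z_i)\Big\}.$$

Thus, for bounded $\gamma$, a negative eigenvalue of smaller order than $\delta$ requires an index with both $x_i\ll\delta$ and $z_i\ll1$.

### 4.2. Asymptotic Eigenvalue Clusters

Under Assumption 2.2, define

$$\begin{aligned}
d_P&=\dim\operatorname{Null}([J;H]_{\mathcal I}), &\qquad d_W&=\dim\operatorname{Null}([J;H]_{\mathcal I\cup\mathcal W})-d_P,\\
d_D&=\operatorname{rank}J-\operatorname{rank}J_{\mathcal I\cup\mathcal W}, & d_J&=m-\operatorname{rank}J .
\end{aligned}$$

These numbers measure degeneracy. By convexity, there is a solution $(x^*,y^*,z^*)$ with $x^*_{\mathcal I}>0$ and $z^*_{\mathcal A}>0$. The primal solutions are the $x\ge0$ supported on $\mathcal I$ with $Jx=b$ and $Hx=Hx^*$, so they form a set of dimension $d_P$. The optimal multipliers are the $(y,z)$ with $z\ge0$ supported on $\mathcal A$ and $J^Ty+z=c+Hx^*$, so they form a set of dimension $d_D+d_J$.

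**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold. As $\mu\to0$, the spectrum of $\hat K_3$ consists of the following groups, together with eigenvalues of modulus $\Theta(1)$.*

| number of eigenvalues | sign | modulus |
|---|---|---|
| $d_P$ | $+$ | $\Theta(\rho+\mu)$ |
| $d_W$ | $+$ | $\Theta(\rho+\mu^{1/4})$ |
| $d_W$ | $-$ | $\Theta(\sqrt\mu/(\rho+\mu^{1/4}))$ |
| $\lvert\mathcal W\rvert-d_W$ | $-$ | $\Theta(\sqrt\mu)$ |
| $d_D$ | $-$ | $\Theta(\delta+\mu)$ |
| $d_J$ | $-$ | $\Theta(\delta)$, and zero if $\delta=0$ |

*If $\mathcal W\ne\varnothing$, the fourth group is not empty.*

*Proof.* All products $x_iz_i$ are $\Theta(\mu)$, so $\gamma=O(1)$. For small $\mu$, sorting by $z_i$ places $\mathcal I$ first, then $\mathcal W$, then $\mathcal A$. Consequently

$$|\mathcal N\cap\mathcal I|=d_P,\qquad|\mathcal N\cap\mathcal W|=d_W,\qquad|\mathcal B\cap\mathcal A|=d_D .$$

We evaluate the table of Theorem 4.1 on each part of the partition.

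For $i\in\mathcal I$ we have $\pi_i=\Theta(\mu)$. All entries are $\Theta(1)$, except that the entry of $\tau^+$ is $\Theta(\rho+\mu)$ when $i\in\mathcal N$.

For $i\in\mathcal W$ we have $\pi_i=\Theta(\mu^{1/4})$. If $i\in\mathcal N$, the two entries are $\Theta(\rho+\mu^{1/4})$ and $\Theta(\sqrt\mu/(\rho+\mu^{1/4}))$. Otherwise one entry of $\tau^-$ is $\Theta(\sqrt\mu)$ and the remaining entries are $\Theta(1)$.

For $i\in\mathcal A$ we have $\pi_i=\Theta(1)$. All entries are $\Theta(1)$, except that one entry of $\tau^-$ is $\Theta(\delta+\mu)$ when $i\in\mathcal B$, whether or not $z_i\le1$.

The appended copies of $\delta$ give the last group.

Finally, suppose that $d_W=|\mathcal W|>0$. Then the space $\{u:Ju=0,\ Hu=0,\ u_{\mathcal A}=0\}$ projects onto all of $\mathbb R^{\mathcal W}$, so it contains a vector with $u_{\mathcal W}>0$. For small $\epsilon>0$, the point $(x^*+\epsilon u,y^*,z^*)$ is a solution whose primal components in $\mathcal W$ are positive. This contradicts the definition of $\mathcal W$. □

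### 4.3. Condition Numbers

Suppose that $\delta>0$ or $d_J=0$, and put

$$\psi=1+\frac{d_P}{\rho+\mu}+\frac{d_D}{\delta+\mu}+\frac{d_J}{\delta},$$

omitting the last term if $d_J=0$. To include the nonsymmetric matrix, we use the theorem of Stewart (1989) and Todd (1990): *if $A$ has full row rank, then $\|(AEA^T)^{-1}AE\|$ is bounded over all positive definite diagonal $E$.*

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold, and that $\delta>0$ or $J$ has full row rank. Then $\kappa(\hat K_3)$ and $\kappa(K_3)$ are both*

$$\Theta\big(\psi+|\mathcal W|/\sqrt\mu\big).$$

*Proof.* Both matrices have bounded entries and contain $J\neq0$, so their norms are $\Theta(1)$. The claim for $\hat K_3$ follows from Theorem 4.2, because the moduli in its second and third groups are at least of order $\sqrt\mu$. Similarity and the symmetry of $\hat K_3$ give $\|K_3^{-1}\|\ge\|\hat K_3^{-1}\|$. It remains to show that every column of $K_3^{-1}$ is $O(\|\hat K_3^{-1}\|)$.

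Since $K_3^{-1}=D\hat K_3^{-1}D^{-1}$ and $\|D\|=O(1)$, this is clear except for the columns $n+m+i$ with $i\in\mathcal I\cup\mathcal W$. Such a column equals

$$-x_i^{-1}\big(u,\;v,\;(H+\rho I)u+J^Tv\big),\qquad\text{where}\quad K_2(u,v)=(e_i,0).$$

For $i\in\mathcal I$, it suffices to note that $x_i=\Theta(1)$ and $\|K_2^{-1}\|\le\|\hat K_3^{-1}\|$.

Let $i\in\mathcal W$, and suppose first that $\delta>0$. With $A=[\,J^T\ \ F^T\ \ I\,]$ and $E=\operatorname{diag}(\delta^{-1}I,\,I,\,\rho I+X^{-1}Z)$, we have

$$u=(AEA^T)^{-1}e_i,\qquad v=Ju/\delta .$$

Thus $(\rho+z_i/x_i)u$ is a column of $(AEA^T)^{-1}AE$, and $v^T$ is part of its row $i$. Since $z_i/x_i=\Theta(1)$, we obtain $(u,v)=O(1)$ uniformly in $\delta$. The same bound holds for $\delta=0$ by continuity, as $K_2$ is then nonsingular by hypothesis. The column is therefore $O(\mu^{-1/2})$, which is $O(\|\hat K_3^{-1}\|)$ because $\mathcal W\ne\varnothing$. □

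Setting $\rho=\delta=0$ gives the three cases listed in §1. If $\mathcal W=\varnothing$, the theorem sharpens the estimate of Greif, Moulding and Orban to an exact order. It shows that $\rho$ affects this order only if the primal solution is not unique, and $\delta$ only if the multipliers are not unique. If $\mathcal W\ne\varnothing$, no choice of $\rho,\delta\in[0,1]$ keeps the condition number bounded.

## 5. Examples

In all three examples $\rho=\delta=0$.

**Example 5.1 (The factor $\chi^2$).** For $0<\epsilon\le1/\sqrt2$ and $0<\mu\le\frac12$, let

$$H=F=I_2,\qquad J_\epsilon=\begin{bmatrix}\epsilon&\eta\end{bmatrix},\quad\eta=\sqrt{1-\epsilon^2},\qquad x=(1,\mu),\quad z=(\mu,1).$$

Here $\|C\|^2=4$. Every basis matrix has unit columns and a determinant of modulus at least $\epsilon$, with equality for some basis. It follows that $\epsilon^{-2}\le\chi^2\le8\epsilon^{-2}$. We have $\gamma=1$, $\mathcal B=\{1\}$ and $\mathcal S=\{2\}$, so all the greedy estimates equal 1.

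On the other hand, the vector $v=(1,0,\eta)$ in (3.2) gives

$$v^TS^-v=\mu\eta^2-t(1+\eta^2)+\frac{\epsilon^2}{1+t},$$

which is negative at $t=\mu+\epsilon^2$. For $\epsilon=\sqrt\mu$ we obtain $\theta_1^-<2\mu\le16/\chi^2$. Hence $\chi^2$ cannot be replaced by $o(\chi^2)$ in Theorems 3.5 and 4.1, even when all eigenvalues of $H$ and all singular values of $J$ equal one.

Now fix $\epsilon=1/\sqrt2$. Theorem 4.1 gives $\theta_1^-\ge1/16$ for every $\mu$. A lower bound that uses only the spectrum of $H$, the singular values of $J$ and $(x,z)$ must also hold for $J_{\sqrt\mu}$, so it is smaller than $2\mu$. On this fixed problem, every such bound is too small by a factor of at least $1/(32\mu)$.

**Example 5.2 (The factor $\gamma$).** Let $H=0$, $J=[\,1\ \ 1\,]$, $x=(\epsilon^2,1)$ and $z=(\epsilon,1)$, with $0<\epsilon<1$. Then $\gamma=1/\epsilon$, and the smallest entry of the list $\tau^-$ in Theorem 4.1 is $\epsilon^2$.

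For $t<1$, the greedy rule accepts $J^T$ first. It then accepts the heavier of the two bounds, whose weights are $\min(1/\epsilon,\epsilon/t)$ and $1$. Definition 3.1 gives $\tau_1^-=\epsilon$, so $\theta_1^-=\Theta(\epsilon)$ by Theorem 3.5. The closed form therefore does lose a factor of order $\gamma$ away from the central path, while the general construction remains accurate.

**Example 5.3 (Fourth roots).** Minimize $\frac12(x_1+x_2)^2$ subject to $x_3=1$ and $x\ge0$. Then $\mathcal W=\{1,2\}$ and $d_W=1$. On the central path, $x_1=x_2=\sqrt{\mu/2}$ and $z_1=z_2=\sqrt{2\mu}$. The difference and the sum of the first two coordinates reduce the corresponding part of $\hat K_3$ to the blocks

$$\begin{bmatrix}0&-\sqrt{z_1}\\-\sqrt{z_1}&-x_1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}2&-\sqrt{z_1}\\-\sqrt{z_1}&-x_1\end{bmatrix}.$$

Their small eigenvalues are asymptotic to $\pm(2\mu)^{1/4}$ and $-\sqrt{2\mu}$, as Theorem 4.2 predicts.

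## 6. Other Formulations

Theorem 3.4 covers every positive diagonal scaling of $\hat K_3$ with the same constants. With $G=J$, $R=\rho I+X^{-1}Z$, $\Delta=\delta I$ and $\Gamma=I$, it covers $K_2$ (take $\Lambda=I$) and $K_{2.5}$ (take $\Lambda=X^{-1}$). If we take $\Lambda=0$ instead, (3.2) becomes $K_1-tI$. The arguments for the sign $-$ then apply unchanged, and the $\tau_k^-$ estimate all eigenvalues of $K_1$.

One scaling removes the effect of $\mathcal W$. Let $\tilde K_3$ be obtained by multiplying the third block row and column of $\hat K_3$ by $(X+Z)^{-1/2}$. It equals $\hat K_3$ evaluated at

$$\tilde x_i=\frac{x_i}{x_i+z_i},\qquad\tilde z_i=\frac{z_i}{x_i+z_i}.$$

The same ratios appear in the formulation of Arrizabalaga and Manchester (2026), whose matrix has bounded norm. Since $\tilde x_i/\tilde z_i=1/\tilde z_i-1$, the point $(\tilde x,\tilde z)$ always has $\gamma=1$. For $\rho,\delta\in[0,1]$, Theorem 4.1 thus gives all eigenvalues of $\tilde K_3$ within a factor $\chi^2$ at every $(x,z)>0$.

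**Theorem 6.1.** *Under the hypotheses of Theorem 4.3,*

$$\kappa(\tilde K_3)=\Theta(\psi),\qquad\kappa(K_2)=\Theta\big(\psi\,(1+|\mathcal A|/\mu)\big).$$

*Proof.* On $\mathcal I\cup\mathcal A$, the components of $(\tilde x,\tilde z)$ have the same orders as those of $(x,z)$. On $\mathcal W$ they are $\Theta(1)$. Sorting by $\tilde z_i$ is the same as sorting by $z_i/x_i$, which again gives the order $\mathcal I,\mathcal W,\mathcal A$ for small $\mu$. The evaluation in the proof of Theorem 4.2 is unchanged, except that all entries for $i\in\mathcal W$ are now $\Theta(1)$. Hence $\|\tilde K_3\|=\Theta(1)$ and $\|\tilde K_3^{-1}\|=\Theta(\psi)$.

The entries of $K_2$ show that $\|K_2\|=\Theta(1+|\mathcal A|/\mu)$. Since $K_2^{-1}$ is the leading block of $\tilde K_3^{-1}$, its norm is $O(\psi)$. For the reverse bound, we give a test vector for each term of $\psi$.

- Any unit vector $v$ gives $\|K_2(0,v)\|=O(1)$.
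- If $d_P>0$, take a unit vector $u\in\operatorname{Null}([J;H])$ supported on $\mathcal I$. Then $\|K_2(u,0)\|=O(\rho+\mu)$.
- If $d_D>0$, take a unit vector $v$ with $J^Tv$ supported on $\mathcal A$, and put $u=-Z^{-1}XJ^Tv=O(\mu)$. Then $K_2(u,v)=((H+\rho I)u,\ Ju-\delta v)=O(\delta+\mu)$.
- If $d_J>0$, a unit vector $v\in\operatorname{Null}(J^T)$ gives $\|K_2(0,v)\|=\delta$.

Therefore $\|K_2^{-1}\|=\Theta(\psi)$. □

Under these hypotheses, if $\mathcal A\ne\varnothing$ then $\kappa(\hat K_3)/\kappa(K_2)=O(\sqrt\mu)$, however degenerate the problem is. If also $\mathcal W=\varnothing$, the ratio is $\Theta(\mu)$. The advantage of the unreduced matrix over $K_2$ thus holds for the condition numbers themselves, and not only for their upper bounds. Moreover, for $\rho,\delta>0$ we have $\kappa(\tilde K_3)=O(1/\min(\rho,\delta))$ without strict complementarity.

## 7. Concluding Remarks

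For a convex quadratic program, every eigenvalue of the unreduced matrix is determined, within a factor independent of the iterate and the regularization, by linear dependencies in the data and comparisons between simple weights. Near the central path, and for $\rho,\delta\le1$, one sorting of the variables is enough. The resulting formulas attribute each group of small eigenvalues to a specific kind of degeneracy.

The analysis relies on convexity and on $X$ and $Z$ being diagonal, so it does not extend directly to semidefinite optimization. The greedy estimates use exact ranks, and nearly dependent columns make $\chi$ large. The volume rule avoids this dependence, but we have no closed form for it. We have not studied rounding errors or the performance of Krylov solvers.
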